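# Convergence Rates for Inverting Rough Elliptic Operators from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the unbounded operator $A_a=-\nabla\cdot(a\nabla)$ on the $d$-dimensional torus is applied to $N$ Gaussian random functions and that the outputs are observed in white noise. We ask how well these data determine the solution operator $A_a^{-1}$, uniformly over rough scalar conductivities $a$. The minimax test error for $A_a$ itself is infinite. Nevertheless, if $d\le2$, then $A_a^{-1}$ can be learned with squared Hilbert–Schmidt error $O(N^{-1})$, assuming only that $a$ is measurable and lies between two positive constants. No estimator is uniformly consistent if $d\ge3$, or if $d=2$ and $a$ is matrix-valued. For $d=3$ and conductivities with Hölder exponent $\beta$, the minimax test error is $N^{-\min\{1,\,24\beta/(1+4\beta)\}+o(1)}$. The threshold for the parametric rate is therefore $\beta=1/20$, and the obstruction below it is a term of sixth order. The estimators add imaginary noise to the data and then sum a truncated Neumann series.

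**Key words.** operator learning, minimax rates, rough coefficients, homogenization, Wick renormalization

**AMS subject classifications.** 62G20, 62C20, 35B27, 68T05

## 1. Introduction.

A differential operator is usually identified from data in order to solve equations with it. What must be accurate is then its inverse, which was never observed. This paper studies that situation for $A_a=-\nabla\cdot(a\nabla)$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The data are pairs $(x_n,y_n)$ with

$$y_n=A_ax_n+\gamma\xi_n,\qquad n\in\{1,\dots,N\},\tag{1.1}$$

where the $x_n$ are Gaussian random functions and the $\xi_n$ are white noises.

De Hoop, Kovachki, Nelsen, and Stuart [8] developed a theory for such models that admits unbounded operators. For operators that are diagonal in a known basis, they prove that unbounded ones are learned more slowly than compact ones. They observe the same ordering numerically for $A_a$ and $A_a^{-1}$ in one dimension. In each of these comparisons an operator is learned from its own evaluations, and they note that learning an inverse from samples of a compact forward map lies outside their theory. We pair the data and the target in the remaining way:

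*Do noisy evaluations of an unbounded elliptic operator determine its inverse when the coefficient has little or no regularity?*

Two effects compete. By homogenization theory [10], oscillations of $a$ on arbitrarily fine scales can change $A_a^{-1}$ by an amount of order one, so smoothing the coefficient incurs a bias that does not vanish. On the other hand, $A_a$ differentiates its coefficient and so amplifies these oscillations relative to the noise. We show that the second effect prevails exactly when $d\le2$.

The closest work is by Chen and Sanz-Alonso [6]. They learn an elliptic pseudo-differential operator from noisy pairs and show that a Galerkin solver built on the estimate inherits its accuracy. Their operators have smooth symbols, and the guarantee for the inverse is deduced from one for the operator. Minimax rates for other classes of linear operators, learned from their own evaluations, appear in [7, 11]. Solution operators with rough coefficients are recovered in [4, 19] from noiseless evaluations of the solution operator itself, and smooth coefficients are recovered from noisy solutions in [17]. To our knowledge, the question above has not been studied.

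Statistically, we estimate a nonlinear functional in a Gaussian shift model. The use of unbiased estimators of Taylor polynomials for this purpose goes back to Ibragimov, Nemirovskii, and Khas'minskii [9]. The general bounds of Koltchinskii and Zhilova [12] require the noise to be small in a Banach space on which the functional is smooth. Here that space is $L^\infty$, whereas for $d\ge2$ the noise is not a function. For classical integral functionals, the threshold for the parametric rate is set by the quadratic term [2, 3]. That is not the case here.

We borrow several further ideas. Debiasing by imaginary noise is due to Stefanski [21]. Joint truncation of the frequencies in a multilinear estimator is used in [18], and lower bounds by moment matching come from [5, 14]. The existence of all Wick powers of the planar free field is classical [20]. Wick-renormalized elliptic equations with log-correlated coefficients are studied in [1], where the randomness models the medium and nothing is estimated.

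**1.1. Our Contributions.** We obtain the following results.

1. For $d\le2$, we learn $A_a^{-1}$ and the eigenvalue sequence of $A_a$ at the parametric rate, uniformly over measurable conductivities of any fixed contrast. The eigenbasis is unknown, and the statistical error bound does not depend on the resolution.
2. We prove that uniformly consistent learning is impossible for $d\ge3$, and for anisotropic conductivities when $d=2$.
3. For $d=3$, we determine the minimax exponent on every Hölder class with exponent in $(0,1)$.
4. We show that $A_a$ itself has infinite minimax test error. We also show that, for $d\le2$, the data (1.1) determine $A_a^{-1}$ faster than evaluations of $A_a^{-1}$ would.

Section 2 defines the model and the estimators. Section 3 states the results: item 1 is Theorem 3.1 and Corollary 3.2, items 2 and 3 are Theorems 3.3 to 3.5, and item 4 is Theorem 3.6. Section 4 interprets them and Section 5 concludes. The proofs are in Appendix A and rely on the lemmas in Appendix B.

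## 2. Problem Formulation.

We fix notation in Subsection 2.1 and the model in Subsection 2.2. Subsection 2.3 converts the data into a noisy observation of the coefficient, and Subsection 2.4 defines the estimators.

**2.1. Preliminaries.** Let $H=L^2(\mathbb T^d;\mathbb R)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, including those of vector fields, and we identify functions with multiplication operators. The inverses $(-\Delta)^{-1}$ and $A_a^{-1}$ are taken on functions of mean zero and extended by zero on constants. Set

$$U=\nabla(-\Delta)^{-1},\qquad \Gamma=\nabla U^*,\qquad R(b)=\sum_{k\ge0}(\Gamma b)^k\,\Gamma\quad\text{for }\|b\|_\infty<1.$$

The operator $\Gamma$ is the orthogonal projection onto gradient fields, and it is bounded on $L^p$ for $1<p<\infty$. The singular values of $U$ are $(2\pi|k|)^{-1}$, $k\in\mathbb Z^d\setminus\{0\}$, so $U$ belongs to the Schatten class $\mathcal S_4$ when $d\le3$.

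We always write $a=1-b$. For $f$ of mean zero, the equation $A_au=f$ is equivalent to $\nabla u=Uf+\Gamma b\nabla u$. Hence

$$A_a^{-1}=U^*R(b)U.\tag{2.1}$$

With $R=R(b)$ and $\pi$ ranging over permutations, the derivatives of $R$ are

$$D^mR(b)[c^1,\dots,c^m]=\sum_\pi Rc^{\pi(1)}R\cdots c^{\pi(m)}R.\tag{2.2}$$

Let $Q_j=\exp(4^{-j}\Delta)$, $\Pi_0=Q_0$, and $\Pi_j=Q_j-Q_{j-1}$ for $j\ge1$. Put $b_j=\Pi_jb$. For any sequence of fields, $c_{\le J}$ denotes $c_0+\dots+c_J$. In particular $b_{\le J}=Q_Jb$ and $\|b_{\le J}\|_\infty\le\|b\|_\infty$.

For a random field $g$ with values in $\mathbb C$ or $\mathbb C^d$, not necessarily centered, and for $\sigma\in[0,1]$, define

$$\mathsf K_g(z,z')=\mathbb E\big[g(z)\otimes\overline{g(z')}\big],\qquad [g]_\sigma=\|\mathsf K_g\|_{L^{1/\sigma}(\mathbb T^d\times\mathbb T^d)}^{1/2}.$$

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model. Unless stated otherwise, they do not depend on $N$, on $a$, or on any resolution.

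**2.2. Statistical Model.** Fix $\kappa\in(0,1)$ and $M>0$. Let $\mathscr A_0$ be the set of measurable $a\colon\mathbb T^d\to[1-\kappa,1+\kappa]$. Any pair of positive ellipticity bounds can be brought to this form by scaling. For $\beta\in(0,1)$, let $\mathscr A_\beta$ consist of those $a\in\mathscr A_0$ with $|a(z)-a(z')|\le M|z-z'|^\beta$.

**Assumption 2.1.** *The training and test measures are $\nu=\mathcal N(0,\mathcal C_1)$ and $\nu'=\mathcal N(0,\mathcal C_0)$, where $\mathcal C_i=(\mathrm{Id}-\Delta)^{-\alpha_i}$, $\alpha_1>3+d/2$, and $\alpha_0>d/2$. The inputs $x_n\sim\nu$ and the white noises $\xi_n$ on $H$ are all independent, and $\gamma>0$ is known. One observes $X=(x_1,\dots,x_N)$ and*

$$y_n(\varphi)=\int a\nabla x_n\cdot\nabla\varphi+\gamma\,\xi_n(\varphi),\qquad\varphi\in H^1(\mathbb T^d).$$

Samples from $\nu$ lie in $C^3$ and samples from $\nu'$ are continuous, with all moments of these norms finite. Each $y_n(\varphi)$ is obtained from the Fourier coefficients of $y_n$ by an almost surely convergent series. This remains true when $\varphi$ depends on $X$.

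**Definition 2.2 (Minimax Test Error).** *With $\|S\|_{L^2_{\nu'}}^2=\mathbb E^{f\sim\nu'}\|Sf\|^2$ as in [8], let*

$$\mathcal M_N(d,\beta)=\inf_{\hat S}\ \sup_{a\in\mathscr A_\beta}\mathbb E\|\hat S-A_a^{-1}\|^2_{L^2_{\nu'}},$$

*where the infimum runs over all estimators, possibly randomized.*

Since $\mathcal C_0\preceq\mathrm{Id}$, this norm is at most the Hilbert–Schmidt norm.

**2.3. Reduction to a Gaussian Shift.** Put $v_n=(\Delta x_n,\nabla x_n)$, a $C^1$ field with values in $\mathbb R^{d+1}$. For smooth $a$,

$$A_ax_n=-(a,\nabla a)\cdot v_n.\tag{2.3}$$

This suggests a least squares regression at every point. Let $V(z)=N^{-1}\sum_nv_n(z)v_n(z)^\top$. By stationarity and symmetry, $V_0=\mathbb EV(z)$ is a constant positive diagonal matrix. Let $\mathcal G$ be the event that $V(z)\succeq V_0/2$ for all $z$.

Let $k_j$ be the convolution kernel of $\Pi_j$, and put $r_j=(\int k_j,\,Uk_j)$. Draw fresh independent white noises $\xi'_n$. On $\mathcal G$, define

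$$\check b_j(z)=\delta_{j0}+\frac1N\sum_{n=1}^N(y_n+\mathrm i\gamma\xi_n')\big(v_n^\top V^{-1}r_j(\cdot-z)\big),\qquad j\ge0.\tag{2.4}$$

**Proposition 2.3.** *We have $\mathbb P(\mathcal G^c)\lesssim N^{-1}$. Conditionally on $X\in\mathcal G$,*

$$\check b_j=b_j+h_j+\mathrm ih_j',$$

*where $h=(h_j)$ is a centered jointly Gaussian sequence of smooth fields and $h'$ is an independent copy. Uniformly in $X\in\mathcal G$, $j\ge0$, and $\sigma\in[0,1]$, and with $\xi$ a white noise,*

$$N^{1/2}[h_j]_\sigma+[U\Pi_j\xi]_\sigma\lesssim2^{j(d-2-d\sigma)/2}.\tag{2.5}$$

*Proof.* Fix $p>\max\{d,2\}$. The Marcinkiewicz–Zygmund inequality, applied at each point, gives $\mathbb E\|V-V_0\|^p_{W^{1,p}}\lesssim N^{-p/2}$. Sobolev embedding and Markov's inequality prove the first claim.

For smooth $a$, (2.3) shows that the noiseless part of the average in (2.4) is

$$-\int(a,\nabla a)\cdot r_j(\cdot-z)=-\Pi_ja(z),$$

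because $-\nabla\cdot Uk_j=k_j-\int k_j$. The test functions in (2.4) are $C^1$, so the conclusion extends to $a\in\mathscr A_0$ by approximation in $L^2$. As $\Pi_j1=\delta_{j0}$, the mean of $\check b_j$ is $b_j$. The noise satisfies

$$\mathsf K_{h_j}(z,z')=\frac{\gamma^2}N\int r_j(t-z)^\top V(t)^{-1}r_j(t-z')\,dt.$$

For $j\ge1$ we have $Uk_j=\int_{4^{-j}}^{4^{1-j}}\nabla p_t\,dt$, where $p_t$ is the heat kernel. Therefore $\|r_j\|_{L^{1/\sigma}}\lesssim2^{j(d-1-d\sigma)}$ for all $j\ge0$. Young's inequality gives

$$N[h_j]_\sigma^2\lesssim\|r_j\|_{L^1}\|r_j\|_{L^{1/\sigma}}\lesssim2^{j(d-2-d\sigma)}.$$

The same computation applies to $U\Pi_j\xi$. ∎

**2.4. Estimators.** Our estimators have the form

$$\hat S=\mathbb 1_{\mathcal G}\,\operatorname{Re}P(\check b_0,\check b_1,\dots),\tag{2.6}$$

where $P$ is a polynomial approximation of (2.1) that involves finitely many $b_j$. The imaginary noise makes $\hat S$ conditionally unbiased for $P(b)$ (Lemma B.1). Averaging over the $\xi_n'$ would give a Wick-ordered, nonrandomized estimator with no larger risk.

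For $d\le2$ and a resolution $J$, let $\hat S_{N,J}$ be (2.6) with

$$P_J(b)=\sum_{k=0}^TU^*(\Gamma b_{\le J})^kU,\qquad T=2+\Big\lceil\frac{\log N}{\log(1/\kappa)}\Big\rceil.\tag{2.7}$$

Applying $\hat S_{N,J}$ to $f$ takes $T$ steps of the iteration $e\leftarrow Uf+\Gamma(\check b_{\le J}\,e)$. This is the Fourier scheme of Moulinec and Suquet [16], run with a complex coefficient and stopped early.

For $d=3$ we truncate the degree and the frequencies jointly:

$$P(b)=\sum_{k\ge0}\ \sum_{w'_l+w_{j_1}+\dots+w_{j_k}\le T}\Pi_lU^*\,\Gamma b_{j_1}\cdots\Gamma b_{j_k}\,U.\tag{2.8}$$

The integer weights $w_j\ge1$ and $w_l'\ge0$ grow linearly, and $T\asymp\log N$. They are specified in the proof of Theorem 3.3.

## 3. Convergence Theory.

Assumption 2.1 is in force throughout this section.

**3.1. Upper Bounds.**

**Theorem 3.1 (Measurable Conductivities).** *Let $d\le2$. There is a constant $C$ such that, for all $N$, $J$, and $a\in\mathscr A_0$,*

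$$\mathbb E\big\|\hat S_{N,J}-A_{Q_Ja}^{-1}\big\|_{\mathrm{HS}}^2\le C/N.\tag{3.1}$$

*Under every $a\in\mathscr A_0$, the limit $\hat S_N=\lim_{J\to\infty}\hat S_{N,J}$ exists almost surely in the Hilbert–Schmidt norm, and*

$$\sup_{a\in\mathscr A_0}\mathbb E\big\|\hat S_N-A_a^{-1}\big\|_{\mathrm{HS}}^2\le C/N.\tag{3.2}$$

The eigenvalue sequence, which is the target of inference in [8], can thus be learned without knowing the eigenvectors.

**Corollary 3.2.** *Let $d\le2$, and let $\ell_1\le\ell_2\le\cdots$ be the nonzero eigenvalues of $A_a$. There are estimators $\hat\ell_j$ such that*

$$\sup_{a\in\mathscr A_0}\mathbb E\sum_{j\ge1}j^{-8/d}|\hat\ell_j-\ell_j|^2=O(N^{-1}).$$

**Theorem 3.3 (Hölder Conductivities).** *If $\beta>1/20$, then $\mathcal M_N(3,\beta)=O(N^{-1})$. If $0<\beta\le1/20$, then $\mathcal M_N(3,\beta)=O(N^{-r})$ for every $0<r<24\beta/(1+4\beta)$. These bounds are attained by estimators of the form (2.6), (2.8).*

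**3.2. Lower Bounds.** All lower bounds are proved with smooth coefficients. They therefore persist under the requirement of [8] that the domain of the operator have full measure under $\nu$.

**Theorem 3.4.** *For all $d$ and $\beta\in[0,1)$, we have $\mathcal M_N(d,\beta)\gtrsim N^{-1}$. If $d\ge3$ and $0\le\beta\le1/20$, then*

$$\mathcal M_N(d,\beta)\gtrsim N^{-72\beta/(12\beta+5d-12)}.\tag{3.3}$$

*In particular, $\inf_N\mathcal M_N(d,0)>0$ for $d\ge3$, and $\mathcal M_N(3,\beta)\gtrsim N^{-24\beta/(1+4\beta)}$ for $\beta\le1/20$.*

**Theorem 3.5 (Anisotropic Conductivities).** *Let $d=2$, and replace $\mathscr A_0$ by the symmetric matrix fields with eigenvalues in $[1-\kappa,1+\kappa]$. Then the minimax test error for $A_a^{-1}$ is bounded away from zero, uniformly in $N$.*

**3.3. Bounds for Related Learning Problems.**

**Theorem 3.6.** *Let $d\ge1$ and $\beta\in[0,1)$, and let the suprema run over smooth $a\in\mathscr A_\beta$.*

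*(i) For every $N$, $\ \inf_{\hat L}\sup_a\mathbb E\|\hat L-A_a\|^2_{L^2_\nu}=\infty$.*

*(ii) If $d=2$ and $\beta=0$, then $\inf_{\hat a}\sup_a\mathbb E\|\hat a-a\|^2\gtrsim N^{-1/2}$.*

*(iii) If (1.1) is replaced by $y_n=A_a^{-1}x_n+\gamma\xi_n$, then $N\inf_{\hat S}\sup_a\mathbb E\|\hat S-A_a^{-1}\|^2_{L^2_\nu}\to\infty$.*

## 4. Discussion.

Theorems 3.1, 3.3, and 3.4 together give

$$\mathcal M_N(d,0)\asymp\begin{cases}N^{-1},&d\le2,\\1,&d\ge3,\end{cases}\qquad\mathcal M_N(3,\beta)=N^{-\min\left\{1,\frac{24\beta}{1+4\beta}\right\}+o(1)}.$$

The role of the dimension can be seen informally from Proposition 2.3. The noise in the coefficient has variance of order $N^{-1}|k|^{-2}$ at frequency $k$, like a Gaussian free field. In the plane its pointwise variance is infinite, but its covariance kernel lies in every $L^p$ with $p<\infty$. Each noise factor in the Neumann series therefore uses up an arbitrarily small amount of integrability. Meyers' estimate [15] supplies a fixed positive amount, which we divide among the $O(\log N)$ factors.

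The exponent in three dimensions also has a heuristic explanation. Perturb $a$ independently on $K^3$ cells with amplitude $K^{-\beta}$. The squared signal-to-noise ratio in one cell is $NK^{-1-2\beta}$, so a change in the $m$th moment of the perturbations is invisible when $K^3(NK^{-1-2\beta})^m\lesssim1$. Such a change moves $A_a^{-1}$ by about $K^{-m\beta}$. Low moments matter more, but pooling over cells detects them more easily. For $\beta<1/20$ the worst order is $m=6$, and at $\beta=1/20$ it ties with $m=5$.

The passage to infinite resolution in Theorem 3.1 cannot be avoided. Consider an estimator that uses only a finite set of output Fourier modes, chosen in advance and possibly depending on $N$. As $K\to\infty$, its data under $a=1+\kappa\cos(2\pi Kz_1)$ converge in total variation to its data under $a=1$. For $f=\cos(2\pi z_1)$, however, the ratio of the two values of $\langle f,A_a^{-1}f\rangle$ tends to $(1-\kappa^2)^{-1/2}$. Such spectral truncation is thus not uniformly consistent on $\mathscr A_0$ in any dimension. By (3.1), refining the resolution does not worsen our statistical error bound.

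Finally, Theorem 3.6 refines the ordering found in [8]. The unbounded operator is indeed the harder target, but its evaluations can be the more informative data. For $d\le2$ they determine $A_a^{-1}$ at a faster rate than evaluations of $A_a^{-1}$ do. For $d=2$ they also determine $A_a^{-1}$ polynomially faster than they determine $a$ in $L^2$.

## 5. Conclusion.

Noisy evaluations of a scalar divergence form operator determine its inverse at the parametric rate in the plane, with no regularity assumption on the coefficient. In three dimensions some regularity is necessary, and the Hölder threshold for that rate is $1/20$.

We have not determined the subpolynomial factor in $\mathcal M_N(3,\beta)$ for $0<\beta\le1/20$, and the three-dimensional estimator uses knowledge of $\beta$ and $M$. On domains with boundary, the regression in Subsection 2.3 may degenerate, so that case needs further work. We also do not know whether the bound in Theorem 3.6(ii) is attained.

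## Appendix A. Proofs of Main Results.

In the upper bounds, the event $\mathcal G^c$ contributes $O(N^{-1})$, because the targets are uniformly bounded in the relevant norm. We therefore condition on $X\in\mathcal G$. We write $h^1,h^2,\dots$ for independent copies of $h$.

Let $\varrho>1$, and let $\Phi$ be a Banach space valued function that is continuous on $|\zeta|\le\varrho$ and holomorphic inside. Write $\mathsf T_n\Phi$ for the sum of its Taylor coefficients at zero of orders $0,\dots,n$. Cauchy's estimates give

$$\|\mathsf T_n\Phi\|+\varrho^n\|\Phi(1)-\mathsf T_n\Phi\|\le C_\varrho\sup_{|\zeta|=\varrho}\|\Phi(\zeta)\|\qquad\text{for all }n\ge0.\tag{A.1}$$

***Proof of Theorem 3.1.*** By Lemma B.1, the conditional mean of $\hat S_{N,J}$ is $P_J(b)$. By (2.1),

$$\|P_J(b)-A_{Q_Ja}^{-1}\|_{\mathrm{HS}}\le\|U\|_{\mathcal S_4}^2\,\frac{\kappa^{T+1}}{1-\kappa}\lesssim N^{-1}.$$

For the variance, take $\eta$ and $\varrho$ from Lemma B.3(i) and put $R_\zeta=R(\zeta b_{\le J})$. Then $P_J(b)=\mathsf T_T[U^*R_\zeta U]$. For $1\le m\le T$, (2.2) gives

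$$D^mP_J(b)[h^1,\dots,h^m]=\sum_\pi\mathsf T_{T-m}\big[U^*R_\zeta h^{\pi(1)}_{\le J}R_\zeta\cdots h^{\pi(m)}_{\le J}R_\zeta U\big].$$

Expand each noise factor into its pieces, and expand $U=\sum_lU\Pi_l$, a series that converges in $\mathcal S_4$. With independent white noises $\xi$ and $\tilde\xi$, the mean squared Hilbert–Schmidt norm of one resulting term is

$$\mathbb E\Big|\int U\Pi_l\xi\cdot R_\zeta h^1_{j_1}R_\zeta\cdots h^m_{j_m}R_\zeta\,U\Pi_{l'}\tilde\xi\,\Big|^2.$$

For $d\le2$, the right side of (2.5) is at most $2^{-\sigma j}$. Apply Lemma B.2 with exponent $\eta$ for the two outer fields and $\sigma=(1-2\eta)/m$ for each inner field. The square root of the last display is at most

$$C^mN^{-m/2}\,2^{-\eta(l+l')}\,2^{-\sigma(j_1+\dots+j_m)}.$$

The sum over all indices is at most $(Cm)^mN^{-m/2}$, uniformly in $J$ and $|\zeta|\le\varrho$. By (A.1) and Lemma B.1, the variance of $\hat S_{N,J}$ is at most

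$$\sum_{m=1}^T\frac{2^m}{m!}(m!)^2\Big(\frac{Cm^2}N\Big)^m\le\sum_{m=1}^T\Big(\frac{2Cm^3}N\Big)^m.$$

For large $N$ we have $2CT^3\le N^{1/2}$, so the term of order $m\ge2$ is at most $N^{-m/2}$. The sum is therefore $O(N^{-1})$, which proves (3.1).

We next prove convergence as $J\to\infty$. Fix $N$, $a$, and $X$, and allow constants to depend on them. Put

$$s_J=\|b_{\le J}\|^2-2^{-J},\qquad\sigma=(1-2\eta)/T\le1/2.$$

The Fourier multipliers of $Q_J$ are nonnegative and nondecreasing in $J$. Hence $s_J$ is bounded and strictly increasing, and for $J'<J$ Parseval's identity gives $\|b_{\le J}-b_{\le J'}\|^2\le s_J-s_{J'}$. Also $2^{-J'}\le2(s_J-s_{J'})$. Interpolation with $L^\infty$ and (2.5) now yield

$$[b_{\le J}-b_{\le J'}]_\sigma+\sum_{J'<j\le J}[h_j]_\sigma\lesssim(s_J-s_{J'})^\sigma.\tag{A.2}$$

For $0\le m\le T$, the product rule and telescoping express $D^m(P_J-P_{J'})(b)[h^1,\dots,h^m]$ as a sum of boundedly many products $U^*\Gamma g_1\cdots\Gamma g_kU$ with $k\le T$. Each $g_i$ is $c_{\le J}$, $c_{\le J'}$, or their difference, where $c$ is $b$ or one of the copies of $h$. No copy occurs twice, and exactly one factor is a difference. Expanding as before and using Lemmas B.1 and B.2 with (A.2), we get

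$$\big(\mathbb E\|\hat S_{N,J}-\hat S_{N,J'}\|_{\mathrm{HS}}^p\big)^{1/p}\lesssim(s_J-s_{J'})^\sigma$$

for $p=2$. All moments of a Hilbert space valued Gaussian polynomial of degree at most $T$ are comparable [13, Sec. 3.2], so the bound holds for every finite $p$.

Interpolate the map $s_J\mapsto\hat S_{N,J}$ linearly and apply Kolmogorov's continuity criterion with $p>1/\sigma$. The interpolant is almost surely uniformly continuous, so $\hat S_{N,J}$ is almost surely Cauchy.

Finally, $R(b_{\le J})\to R(b)$ strongly with bounded norms. Since $U\in\mathcal S_4$, it follows that $A_{Q_Ja}^{-1}\to A_a^{-1}$ in the Hilbert–Schmidt norm. Fatou's lemma and (3.1) give (3.2). ∎

***Proof of Corollary 3.2.*** Project $\hat S_N$, in the Hilbert–Schmidt norm, onto the closed convex set of self-adjoint $S$ with

$$(1+\kappa)^{-1}(-\Delta)^{-1}\preceq S\preceq(1-\kappa)^{-1}(-\Delta)^{-1}.$$

This set contains $A_a^{-1}$, so the error does not increase. Let $1/\hat\ell_j$ be the nonzero eigenvalues of the projection, in decreasing order. By the min-max principle, $\hat\ell_j\asymp\ell_j\asymp j^{2/d}$. The Hoffman–Wielandt inequality gives

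$$\sum_jj^{-8/d}|\hat\ell_j-\ell_j|^2\lesssim\sum_j|\hat\ell_j^{-1}-\ell_j^{-1}|^2\le\|\hat S_N-A_a^{-1}\|^2_{\mathrm{HS}}.\qquad∎$$

***Proof of Theorem 3.3.*** Put $r=1$ if $\beta>1/20$, and let $c_m=\frac12-\frac3{2m}$. We have the identities

$$\frac{m-1}{20}-c_m=\frac{(m-5)(m-6)}{20m},\qquad m-\frac{24\beta}{1+4\beta}\Big(1+\frac{c_m}\beta\Big)=\frac{(m-6)\big((1+4\beta)m-6\big)}{(1+4\beta)m}.$$

The first expression is nonnegative for every integer $m\ge2$, and so is the second when $\beta\le1/20$. In both cases of the theorem, therefore, $r(1+c_m/\beta)<m$ for all $m\ge2$. Since $c_m$ is bounded and $r\le1$, we can choose $\beta'\in(0,\beta)$, $\eta\in(0,1/5)$, and $\varepsilon>0$ such that

$$r(1+\lambda_m)\le(1-\varepsilon)m\quad\text{for all }m\ge2,\qquad\lambda_m:=\max\Big\{\frac23,\frac{c_m+2\eta}{\beta'}\Big\}.\tag{A.3}$$

Fix $\varrho>1$ and $\kappa'$ with $\varrho\kappa<\kappa'<1$. For an integer $j_0$ to be chosen, set $w_j=1$ for $j\le j_0$ and

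$$w_j=\lceil\beta'j\log_\varrho2\rceil\ \ (j>j_0),\qquad w_l'=\lceil\tfrac34l\log_\varrho2\rceil,\qquad T=\lceil\tfrac r2\log_\varrho N\rceil.$$

For $|\zeta|\le\varrho$, let $b(\zeta)=\sum_j\zeta^{w_j}b_j$. On $\mathscr A_\beta$ we have $\|b_j\|_\infty\lesssim2^{-\beta j}$, and so

$$\|b(\zeta)\|_\infty\le\varrho\kappa+C\sum_{j>j_0}2^{-(\beta-\beta')j}\le\kappa'$$

once $j_0$ is large enough. The series converges uniformly in $a$ and $\zeta$, and each partial sum is Lipschitz uniformly in $a$ and $\zeta$. Thus all the $b(\zeta)$ lie in one compact subset of the open unit ball of $C(\mathbb T^3;\mathbb C)$, and Lemma B.3(ii) applies to $R_\zeta=R(b(\zeta))$.

Consider

$$\Phi(\zeta)=\sum_{l\ge0}\zeta^{w_l'}\,\Pi_lU^*R_\zeta U.$$

The operator norm of $\Pi_lU^*$ is $O(2^{-l})$, so this series converges uniformly in operator norm. We have $\Phi(1)=A_a^{-1}$, and $\mathsf T_T\Phi$ is the polynomial (2.8). By (A.1) and $\operatorname{tr}\mathcal C_0<\infty$, the squared bias is $O(\varrho^{-2T})=O(N^{-r})$.

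For the variance, call $(l,j_1,\dots,j_m)$ admissible if its weight $w=w_l'+\sum_iw_{j_i}$ is at most $T$. By (2.2),

$$D^mP(b)[h^1,\dots,h^m]=\sum_\pi\sum_{\text{admissible}}\mathsf T_{T-w}\big[\Pi_lU^*R_\zeta h_{j_1}^{\pi(1)}R_\zeta\cdots h_{j_m}^{\pi(m)}R_\zeta U\big].$$

We bound the root mean square $L^2_{\nu'}$ norm of each summand by (A.1) and Lemma B.2. The outer fields are $U\Pi_l\xi$ and $Uf$ with $f\sim\nu'$. We give the latter the exponent $\eta$, noting that $[Uf]_\eta^2\le\mathbb E\|Uf\|_\infty^2<\infty$.

For $m=1$, give the other two fields the exponent $2/5$. By (2.5), the summand is $O(N^{-1/2}2^{-(l+j_1)/10})$. This order contributes $O(N^{-1})$ to the variance.

For $2\le m\le T$, give $U\Pi_l\xi$ the exponent $\eta$ and each noise factor the exponent $(1-2\eta)/m$. Since $\varrho^{w_j}\ge2^{\beta'(j-j_0)}$ for all $j$, admissibility implies

$$2^{3l/4+\beta'\sum_ij_i}\le C^mN^{r/2}.$$

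The $\lambda_m$ are bounded, so by (2.5) each summand is at most

$$C^mN^{-m/2}\,2^{\,l/2+(c_m+2\eta)\sum_ij_i}\le C^mN^{-m/2}\big(2^{3l/4+\beta'\sum_ij_i}\big)^{\lambda_m}\le \tilde C^mN^{-(m-r\lambda_m)/2}.$$

There are at most $(CT)^{m+1}$ admissible tuples, and $m!\le T^m$. By Lemma B.1 and (A.3), these orders contribute at most

$$\sum_{m=2}^Tm!\,(CT)^{2m+2}N^{-(m-r\lambda_m)}\le N^{-r}\sum_{m=2}^T\big((CT)^4N^{-\varepsilon}\big)^m=O(N^{-r}),$$

because $T=O(\log N)$. ∎

***Proof of Theorem 3.4.*** By (2.3), every smooth $c$ satisfies $\|A_c\|_{L^2_\nu}\asymp\|c\|_{H^1}$. The Kullback–Leibler divergence between the laws of the data under $a$ and $a+c$ is

$$\frac N{2\gamma^2}\|A_c\|^2_{L^2_\nu}\asymp N\|c\|_{H^1}^2.\tag{A.4}$$

The two-point bound [22, Ch. 2] for the constant coefficients $1$ and $1+\kappa N^{-1/2}$ gives the first claim.

For (3.3), let $f_0=\sqrt2\cos(2\pi z_1)$ and $F=Uf_0=F_1e_1$, where $F_1$ is a multiple of $\sin(2\pi z_1)$. Since $f_0$ is an eigenfunction of $\mathcal C_0$, it suffices to bound from below the mean squared error for the scalar

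$$\Psi=\langle f_0,A_a^{-1}f_0\rangle=\sum_{k\ge0}\langle F,(\Gamma b)^kF\rangle.\tag{A.5}$$

Divide the torus into $K^d$ cubes indexed by $q\in\{0,\dots,K-1\}^d$. For $g$ compactly supported in $(0,1)^d$, write $g_q(z)=g(Kz-q)$. If $W$ is a smooth vector field of this kind with $\nabla\cdot W\not\equiv0$, then for large $K$,

$$\|\Gamma(F_1W_q)\|^2\gtrsim K^{-d}\quad\text{for at least half of the }q.\tag{A.6}$$

Indeed, choose $\varphi\in C_c^\infty((0,1)^d)$ with $\int W\cdot\nabla\varphi=1$. The field $(\nabla\varphi)_q$ is a gradient with squared norm of order $K^{-d}$, and its inner product with $F_1W_q$ is $K^{-d}(F_1(q/K)+O(1/K))$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and take

$$b=\delta\sum_qt_q\psi_q,\qquad\delta=\delta_0K^{-\beta},\qquad|t_q|\le1.$$

For small $\delta_0$, we have $1-b\in\mathscr A_\beta$. We compare two priors under which the $t_q$ are i.i.d. Under the first they are uniform on $[-1,1]$. Under the second they equal $0$ with probability $4/9$ and $\pm\sqrt{3/5}$ with probability $5/18$ each. The first five moments agree, and the sixth moments differ by $1/7-3/25=4/175$.

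*Separation.* The $k$th term of (A.5) is a homogeneous polynomial of degree $k$ in $t$, bounded by $\delta^k\|F\|^2$. Up to degree six, only the monomials $t_q^6$ have different means under the two priors. The means of $\Psi$ therefore differ by

$$\frac4{175}\,\delta^6\sum_q\mu_{q,6}+O(\delta^7),\qquad\mu_{q,k}:=\langle F,(\Gamma\psi_q\Gamma)^kF\rangle.$$

The operator $\Gamma\psi_q\Gamma$ is nonnegative, so Hölder's inequality for its spectral measure gives $\mu_{q,6}\ge\mu_{q,2}^5/\mu_{q,1}^4$. Clearly $\mu_{q,1}\lesssim K^{-d}$. By (A.6) with $W=\psi e_1$, we have $\mu_{q,2}\gtrsim K^{-d}$ for half of the cells. Hence $\sum_q\mu_{q,6}\gtrsim1$. For a small fixed $\delta_0$, the means differ by at least $c\delta^6$.

*Concentration.* For small $\delta_0$, the Neumann series bounds $R(b)$ on $L^8$. Thus

$$|\partial_{t_q}\Psi|=\delta\int\psi_q|R(b)F|^2\lesssim\delta K^{-3d/4}.$$

By the Efron–Stein inequality, under either prior,

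$$\operatorname{Var}\Psi\lesssim\delta^2K^{-d/2}.\tag{A.7}$$

This is $o(\delta^{12})$ as $K\to\infty$, because $10\beta<d/2$.

*Indistinguishability.* Given $X$, the vectors $(A_{\psi_q}x_n)_{n\le N}\in H^N$ are orthogonal for different $q$, since their supports are disjoint. The data thus reduce by sufficiency to independent observations with laws $\mathcal N(\rho_qt_q,1)$, where

$$\rho_q^2=\frac{\delta^2}{\gamma^2}\sum_n\|A_{\psi_q}x_n\|^2\lesssim\delta^2K^{2-d}\sum_n\|x_n\|_{C^2}^2.$$

With probability at least $3/4$, all the $\rho_q^2$ are at most $\rho^2:=CN\delta^2K^{2-d}$.

Relative to $\mathcal N(0,1)$, the mixture over $t_q$ has density $\sum_k\rho_q^k\,\mathbb E[t_q^k]\,\mathrm{He}_k/k!$, where the $\mathrm{He}_k$ are the Hermite polynomials. Under the second prior this density is at least $4/9$. If $\rho\le1$, the $\chi^2$ divergence between the two mixtures is therefore at most

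$$9\sum_{k\ge6}\frac{\rho^{2k}}{k!}\lesssim\rho^{12}.$$

For the product over all cells it is at most $\exp(CK^d\rho^{12})-1$, and

$$K^d\rho^{12}\lesssim N^6K^{-(12\beta+5d-12)}.$$

Choose $K=\lceil C_1N^{6/(12\beta+5d-12)}\rceil$ with $C_1$ large. Then $\rho\le1$, and the two laws of the full data are within $1/2$ in total variation. Lemma B.4 gives $\mathcal M_N(d,\beta)\gtrsim\delta^{12}$, which is (3.3). ∎

***Proof of Theorem 3.5.*** We keep the notation of the previous proof. Formulas (2.1) and (2.2) remain valid for matrix-valued $b$. Let

$$E=\begin{pmatrix}\partial_2^2\psi&-\partial_1\partial_2\psi\\-\partial_1\partial_2\psi&\partial_1^2\psi\end{pmatrix},\qquad a=\omega(Kz_1)\,\mathrm{Id}-\delta\sum_qt_qE_q,\qquad\omega(s)=1+\delta_1\cos(2\pi s).$$

Here $\delta_1$ and then $\delta$ are chosen small, independently of $K$ and $N$. We compare $t=0$ with independent uniform signs $t_q$.

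The columns of $E$ are divergence free, so $A_{E_q}x=-E_q:\nabla^2x$. The bound on the signal in each cell improves to $\rho^2=CNK^{-2}$. The $\chi^2$ divergence per cell is $\cosh(\rho_q^2)-1\lesssim\rho^4$. Since $K^2\rho^4\to0$ as $K\to\infty$, the two laws of the data are within $1/2$ in total variation for large $K$.

Let $R_0$ be the operator $R(b)$ at $t=0$. It satisfies $R_0\succeq\Gamma/2$. The function $F_1/\omega(Kz_1)$ depends only on $z_1$ and is odd, so $F_0=F/\omega(Kz_1)$ is a gradient and $R_0F=F_0$. Expanding about $t=0$, we find that the means of $\Psi$ differ by

$$\delta^2\sum_q\langle E_qF_0,R_0E_qF_0\rangle+O(\delta^3)\ge\frac{\delta^2}2\sum_q\|\Gamma(F_1W_q)\|^2-C\delta^3,\qquad W=\frac{Ee_1}{\omega(z_1)}.$$

The divergence of $W$ is $(1/\omega)'\,\partial_2^2\psi\not\equiv0$. By (A.6), the gap is at least $c\delta^2$. The variance bound (A.7) holds as before. Taking $K$ large and applying Lemma B.4 completes the proof. ∎

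***Proof of Theorem 3.6.*** We use Assouad's lemma [22, Ch. 2] in the following form. Suppose the target is $\theta_0+\sum_qt_q\theta_q$, with orthogonal $\theta_q$ in a Hilbert space and $t_q=\pm1$, and that changing one sign has Kullback–Leibler divergence $O(1)$. Then the minimax squared error is $\gtrsim\sum_q\|\theta_q\|^2$.

(i) Take $b=\delta\sum_qt_q\psi_q$ with $\delta=c\min\{K^{-\beta},(NK^{2-d})^{-1/2}\}$ and $c$ small. The operators $A_{\psi_q}$ are orthogonal in $L^2_\nu$, with squared norms of order $K^{2-d}$. By (A.4), the lemma applies and gives the bound

$$K^2\delta^2\asymp\min\{K^{2-2\beta},K^d/N\}.$$

Let $K\to\infty$.

(ii) Take smooth orthonormal periodic wavelets $\phi_{jk}$, with $4^j$ of them at level $j$, such that $\sum_k|\phi_{jk}|\lesssim2^j$ and $\|\phi_{jk}\|_{H^1}\lesssim2^j$. Periodized Meyer wavelets have these properties. Set

$$b=cN^{-1/2}\sum_{1\le j\le\sqrt N}2^{-j}\sum_kt_{jk}\phi_{jk}.$$

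Then $\|b\|_\infty\le\kappa$ for small $c$, and (A.4) is $O(1)$ for one change of sign. Each of the $\lfloor\sqrt N\rfloor$ levels contributes a multiple of $N^{-1}$.

(iii) The map $c\mapsto U^*cU$ is injective on smooth functions, because $U^*cU=0$ forces $A_c=0$. Given $n$, choose smooth $c^1,\dots,c^n$ such that the operators $U^*c^qU$ are orthonormal in $L^2_\nu$. Put $b=N^{-1/2}\sum_qt_qc^q$. For large $N$, we have $a\in\mathscr A_\beta$ and

$$A_a^{-1}=(-\Delta)^{-1}+N^{-1/2}\sum_qt_qU^*c^qU+O_n(N^{-1}).$$

In the new model, one change of sign has divergence $2\gamma^{-2}+o(1)$, and the remainder is negligible in the loss. The lower limit of $N$ times the minimax risk is therefore at least $cn$, with $c$ independent of $n$. Let $n\to\infty$. ∎

## Appendix B. Supporting Lemmas.

The first lemma is a standard identity (compare [9, 21]).

**Lemma B.1 (Imaginary Noise).** *Let $P$ be a continuous polynomial from a real separable Banach space to a Hilbert space, extended to the complexifications. Let $h,h',h^1,h^2,\dots$ be i.i.d. centered Gaussian vectors in the Banach space. Then $\mathbb EP(b+h+\mathrm ih')=P(b)$, and*

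$$\mathbb E\|P(b+h+\mathrm ih')-P(b)\|^2=\sum_{m\ge1}\frac{2^m}{m!}\,\mathbb E\big\|D^mP(b)[h^1,\dots,h^m]\big\|^2.$$

*Proof.* Write $h+\mathrm ih'=\sum_lZ_le_l$, where the real and imaginary parts of the $Z_l$ are independent standard normal variables. The series converges in all moments, so it suffices to treat finite sums. Taylor's formula gives

$$P(b+h+\mathrm ih')=\sum_\alpha\frac{\partial^\alpha P(b)}{\alpha!}Z^\alpha,$$

with derivatives taken in the directions $e_l$. The monomials $Z^\alpha$ are orthogonal, and $\mathbb E|Z^\alpha|^2=2^{|\alpha|}\alpha!$. Finally,

$$\sum_{|\alpha|=m}\frac{m!}{\alpha!}\|\partial^\alpha P(b)\|^2=\sum_{l_1,\dots,l_m}\|D^mP(b)[e_{l_1},\dots,e_{l_m}]\|^2=\mathbb E\|D^mP(b)[h^1,\dots,h^m]\|^2.\qquad∎$$

**Lemma B.2 (Products of Independent Fields).** *Let $\eta\in(0,1/2)$. Let $R_0,\dots,R_m$ be deterministic operators of norm at most $B$ on $L^p(\mathbb T^d;\mathbb C^d)$ whenever $1/p\in[\eta,1-\eta]$. Let $g_0,\dots,g_{m+1}$ be independent random fields with $\mathbb E\|g_i\|_\infty^2<\infty$, of which $g_0$ and $g_{m+1}$ are vector-valued and the others scalar. If $\sigma_i\ge0$, $\sigma_0,\sigma_{m+1}\ge\eta$, and $\sum_i\sigma_i\le1$, then*

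$$\Big(\mathbb E\Big|\int g_0\cdot R_0g_1R_1\cdots g_mR_mg_{m+1}\Big|^2\Big)^{1/2}\le(dB)^{m+1}\prod_{i=0}^{m+1}[g_i]_{\sigma_i}.$$

*Proof.* For a random vector field $u$, the kernel $\mathsf K_{R_iu}$ is obtained from $\mathsf K_u$ by applying $R_i$ in the first variable and its complex conjugate in the second. Working column by column and then row by row, Fubini's theorem gives

$$[R_iu]_\sigma\le dB\,[u]_\sigma\qquad\text{for }\sigma\in[\eta,1-\eta].$$

If $g$ is scalar and independent of $u$, then $\mathsf K_{gu}=\mathsf K_g\mathsf K_u$. Hölder's inequality gives $[gu]_{\sigma+\sigma'}\le[g]_{\sigma'}[u]_\sigma$.

Apply these two bounds alternately, starting from $u=g_{m+1}$. Every exponent $\sigma_i+\dots+\sigma_{m+1}$ with $i\ge1$ lies in $[\eta,1-\eta]$, as required. For the final field $u$, independence gives

$$\mathbb E\Big|\int g_0\cdot u\Big|^2=\iint\mathsf K_{g_0}:\mathsf K_u.$$

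One more application of Hölder's inequality finishes the proof. ∎

Part (i) of the next lemma is Meyers' argument [15]. Part (ii) is the classical $L^p$ theory for continuous coefficients. We include proofs because our coefficients are complex.

**Lemma B.3 (Resolvent Bounds).**

*(i) There are $\eta\in(0,1/2)$ and $\varrho\in(1,1/\kappa)$ such that $R(b)$ is bounded on $L^p$, uniformly over $1/p\in[\eta,1-\eta]$ and complex $b$ with $\|b\|_\infty\le\varrho\kappa$.*

*(ii) The same conclusion holds for every $\eta\in(0,1/2)$ if $b$ ranges over a compact subset of the open unit ball of $C(\mathbb T^d;\mathbb C)$.*

*Proof.* (i) The norm of $\Gamma$ on $L^2$ is one. By interpolation, its norm on $L^p$ tends to one as $p\to2$. Choose $\eta$ near $1/2$ and $\varrho$ near $1$ so that $\varrho\kappa\|\Gamma\|_{L^p\to L^p}$ stays below a constant less than one, and sum the series.

(ii) Let $p=1/\eta$ and $a=1-b$, and let $G_a$ be the restriction of $\Gamma a$ to $\Gamma L^p$. The commutator of $\Gamma$ with a trigonometric polynomial has order $-1$ and is compact on $L^p$. By density, the commutator with any continuous function is compact. Hence $G_{1/a}$ inverts $G_a$ modulo compact operators.

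It follows that $G_a$ is Fredholm, and the path $1-tb$, $t\in[0,1]$, shows that its index is zero. It is injective, because $L^p\subset L^2$ and $\|\Gamma b\|_{L^2\to L^2}<1$. So $R(b)=G_a^{-1}\Gamma$ is bounded on $L^p$. It depends continuously on $b$, so the bound is uniform on compact sets. Since $R(b)$ equals its transpose, duality and interpolation cover the remaining exponents. ∎

The last lemma is the method of two fuzzy hypotheses [22, Ch. 2].

**Lemma B.4.** *Suppose that two priors induce laws of the data within $1/2$ in total variation. Suppose also that the means of a real functional $\Psi$ under these priors differ by $\mathsf g>0$, and that both variances are at most $\mathsf g^2/160$. Then every estimator of $\Psi$ has worst-case mean squared error at least $\mathsf g^2/160$.*

*Proof.* Under each prior, $\Psi$ deviates from its mean by $\mathsf g/4$ or more with probability at most $1/10$. If the conclusion failed, the estimator would deviate from $\Psi$ by $\mathsf g/4$ or more with probability at most $1/10$. Comparing it with the midpoint of the two means would then give a test whose error probabilities sum to at most $2/5$. This contradicts the total variation bound. ∎

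## References

[1] B. Avelin, T. Kuusi, P. Nummi, E. Saksman, J. M. Tölle, and L. Viitasaari, *Renormalized stochastic pressure equation with log-correlated Gaussian coefficients*, arXiv:2405.17195, (2024).

[2] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā Ser. A, 50 (1988).

[3] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist., 23 (1995).

[4] N. Boullé and A. Townsend, *Learning elliptic partial differential equations with randomized linear algebra*, Found. Comput. Math., 23 (2023).

[5] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011).

[6] J. Chen and D. Sanz-Alonso, *Convergence rates for learning pseudo-differential operators*, arXiv:2601.04473, (2026).

[7] J. Chen and D. Sanz-Alonso, *Optimal multiscale learning of linear operators*, arXiv:2606.16913, (2026).

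[8] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart, *Convergence rates for learning linear operators from noisy data*, SIAM/ASA J. Uncertain. Quantif., 11 (2023); arXiv:2108.12515.

[9] I. A. Ibragimov, A. S. Nemirovskii, and R. Z. Khas'minskii, *Some problems on nonparametric estimation in Gaussian white noise*, Theory Probab. Appl., 31 (1987).

[10] V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer, 1994.

[11] J. Jin, Y. Lu, J. Blanchet, and L. Ying, *Minimax optimal kernel operator learning via multilevel training*, in International Conference on Learning Representations, 2023.

[12] V. Koltchinskii and M. Zhilova, *Efficient estimation of smooth functionals in Gaussian shift models*, Ann. Inst. Henri Poincaré Probab. Stat., 57 (2021); arXiv:1810.02767.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

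[14] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999).

[15] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963).

[16] H. Moulinec and P. Suquet, *A numerical method for computing the overall response of nonlinear composites with complex microstructure*, Comput. Methods Appl. Mech. Engrg., 157 (1998).

[17] R. Nickl, S. van de Geer, and S. Wang, *Convergence rates for penalized least squares estimators in PDE constrained regression problems*, SIAM/ASA J. Uncertain. Quantif., 8 (2020).

[18] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart, *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections, 2 (2008); see also arXiv:1601.05820.

[19] F. Schäfer and H. Owhadi, *Sparse recovery of elliptic solvers from matrix-vector products*, SIAM J. Sci. Comput., 46 (2024).

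[20] B. Simon, *The $P(\phi)_2$ Euclidean (Quantum) Field Theory*, Princeton University Press, 1974.

[21] L. A. Stefanski, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods, 18 (1989).

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
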